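# A Look-Ahead Gradient Tracking Algorithm with Optimal Communication Cost in Non-Convex Fog Learning Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient tracking lets fog networks train non-convex models under arbitrary data heterogeneity, but it has been unclear how often each link must be used. We answer this up to universal constants for hierarchies of any size, shape and depth. Let $\Lambda=L\Delta/\epsilon^2$ be the iteration complexity of centralized gradient descent, and let $w_e$ be the share of data below link $e$. Transmission budgets $N_e$ are achievable if and only if $\max_e N_e\gtrsim 1+\Lambda(\sum_e w_e^2)^{1/2}$ over every set of links with disjoint subtrees. Sufficiency follows from look-ahead gradient tracking (LA-GT), in which stateless devices evaluate gradients along forecasts of the model's trajectory. Necessity holds for all dimension-independent randomized protocols, even with unrestricted messages and adaptive scheduling. As a consequence, we obtain the minimum training cost of every hierarchy under arbitrary link prices up to a constant, and of every network up to one logarithm.

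## I. Introduction

In federated learning (FL), $n\ge2$ devices cooperate on the problem

$$\min_{x\in\mathbb R^d} f(x)=\sum_{i=1}^n w_if_i(x),\qquad w_i>0,\quad \sum_i w_i=1,\tag{1}$$

where only device $i$ can evaluate $f_i$. We consider $L$-smooth, possibly non-convex losses with initial gap at most $\Delta$, and seek an output with $\mathbb E\|\nabla f(x_{\rm out})\|^2\le\epsilon^2$. A single machine holding all the data needs on the order of

$$\Lambda=L\Delta/\epsilon^2$$

exact gradients [2].

### A. Gradient Tracking in Fog Networks

Fog networks combine links with very different prices. In semi-decentralized FL [3], devices form subnets over cheap device-to-device (D2D) links and reach a server over expensive device-server (DS) links.

Chen, Wang and Brinton [1] introduced SD-GT for this setting. It uses one tracking term per layer to remove heterogeneity constants from the convergence bound. They then trade their non-convex bound against link costs by tuning the sampling rates and the number of D2D rounds.

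### B. The Link-Budget Problem

Such tuning optimizes one method's upper bound. It does not reveal how much communication the task requires. For example, SD-GT contacts every subnet in every global round, so its guarantee charges each subnet at least order $\Lambda$ DS transmissions, however small or remote that subnet is. This leads to the following question:

> ***How often must each link of a fog network be used under arbitrary data heterogeneity, and what is the least total cost of training?***

For a hierarchy, call a set of links an *antichain* if their subtrees are disjoint. We show that budgets $N_e$ are achievable, up to a universal constant, exactly when

$$\max_{e\in\mathcal G}N_e\ \gtrsim\ 1+\Lambda\Big(\sum_{e\in\mathcal G}w_e^2\Big)^{1/2}\qquad\text{for every nonempty antichain }\mathcal G.\tag{2}$$

Thus one of $S$ equal subnets can be contacted only $\Lambda/S$ times. If $k$ of them are to be contacted rarely, one of those $k$ needs $\sqrt k\,\Lambda/S$ contacts.

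### C. Outline and Summary of Contributions

- We develop LA-GT (Sec. III), which achieves (2) with no loss in depth or network size. Its expected number of stochastic gradients per device has linear speedup (Theorem 1).
- We prove a converse for every family of cuts in every network (Theorem 2). On a hierarchy, it implies that an adaptive controller improves on the best static sampling design by at most a constant in the worst case.
- We give a variant whose sampling rule ignores the topology and whose messages contain at most four vectors. It is optimal on balanced hierarchies of any depth (Theorem 3, Corollary 3).
- We solve the cost co-optimization over all protocols (Sec. IV-D). The result is tight up to constants on hierarchies and on semi-decentralized networks with equal, fully connected subnets. On general networks a logarithmic gap remains.

We count transmissions regardless of their length. With equal weights, LA-GT's messages contain $O(\sqrt{\log n})$ vectors, so charging per vector loosens the upper bounds by at most that factor. Theorem 3 has no such loss.

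## II. Related Works

### A. Variance Reduction and Client Sampling

On a star, SPIDER [4] and PAGE [5] use $O(n+\sqrt n\,\Lambda)$ client contacts. Non-uniform sampling is studied in [6]. Jiang, Rodomanov and Stich [7] assign different prices to different client-selection strategies.

The closest algorithm to ours is nested variance reduction [8]. We take from it a telescoping sum of gradient differences, a device also familiar from multilevel Monte Carlo [9]. Its reference points stay fixed between refreshes, whereas ours follow linear forecasts. Their errors are controlled by a discrete, causal version of a classical square-function estimate (compare [10]).

### B. Hierarchical Federated Learning

SD-GT [1], multi-timescale gradient correction [11] and PISCO [12] control drift in layered networks. Rodio et al. [13] compare ways of redistributing the server's aggregate. Convex learning through regional hubs is treated in [14], and total edge activations for strongly convex problems in [15]. These works give guarantees for particular methods. To our knowledge, the achievable per-link budgets for non-convex losses have not been characterized.

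### C. Lower Bounds

Optimal round and time complexities for decentralized non-convex training appear in [16], [17]. For finite sums, the $\sqrt n\,\Lambda$ lower bound of [4] assumes only average smoothness. The bound of [18] for individually smooth losses lacks the factor $\sqrt n$. We recall, but have not verified, a 2026 preprint on "dense weak hiding" that closes this gap by spreading each hidden direction over all components. Our construction shares that idea, and we claim no priority for the equal-weight star.

We also use gated chains and radial truncation [2], random rotations with flat regions [19], and alternation between parties [20]. The new part is a chain for overlapping groups of unequal weight, built from the dual of the program that defines our sampling rule.

## III. Proposed Method

We describe the network model (Sec. III-A), present LA-GT (Sec. III-B), and relate it to earlier methods (Sec. III-C).

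### A. Network Model and Timescales

The network is a finite connected graph on a node set $V$. Nodes other than devices, such as servers and base stations, have weight zero. A *group* is a set $A\subset V$ with $0<w(A)\le1/2$, where $w(A)=\sum_{i\in A}w_i$. A transmission *crosses* $A$ if exactly one of its endpoints lies in $A$.

A *hierarchy* is a rooted tree in which the subtree below each link $e$ is a group. We identify $e$ with that group and write $w_e$ for its weight. Any tree becomes a hierarchy after rooting it at a weighted centroid and deleting weightless subtrees.

For a family $\mathcal G$ of groups, define

$$\nu(\mathcal G)^2=\min\Big\{\sum_i\frac{w_i^2}{q_i}\ :\ q_i>0,\ \ \sum_{i\in A}q_i\le1\ \ \forall A\in\mathcal G\Big\},\tag{3}$$

where $i$ ranges over the devices covered by $\mathcal G$, and $\nu(\emptyset)=0$. This measures the error of estimating a weighted mean when each group supplies at most one sampled device in expectation.

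Cauchy–Schwarz and the feasible choice $q=w$ give $w(A)\le\nu(\mathcal G)\le1$ for $A\in\mathcal G$. Rates $(p_A)_{A\in\mathcal F}$ are **admissible** for a family $\mathcal F$ if

$$\max_{A\in\mathcal G}p_A\ge\nu(\mathcal G)\qquad\text{for every nonempty }\mathcal G\subseteq\mathcal F.\tag{4}$$

In a hierarchy, the maximal members of $\mathcal G$ are disjoint. By Cauchy–Schwarz, $q_i=w_i/w_e$ is optimal on each maximal member $e$, and $\nu(\mathcal G)^2$ is the sum of their squared weights. So (4) says that $\max_{e\in\mathcal G}p_e\ge(\sum_{e\in\mathcal G}w_e^2)^{1/2}$ for every antichain.

Training runs for $T=\lceil244\Lambda\rceil$ iterations on levels $\ell=0,\dots,H$, where

$$H=\min\{\lfloor\log_2(1/w_{\min})\rfloor+1,\ \lceil\log_2T\rceil\}$$

and $w_{\min}$ is the smallest device weight. A *level-$\ell$ interval* is a set of integers $[s,s+2^\ell)$ with $s$ divisible by $2^\ell$.

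### B. Learning Model

**Forecasts.** For a sequence $x$, with $x^t=x^0$ when $t<0$, define

$$(P_\ell x)^t=x^s+\frac{t-s}{2^\ell}\big(x^s-x^{s-2^\ell}\big),\qquad s=2^\ell\lfloor t/2^\ell\rfloor.$$

Let $R$ be the least power of two with $R\ge\sqrt H$, and let $R_\ell=\min\{2^{\lceil\ell/2\rceil},R\}$. The forecast $\hat x_\ell^t$ is $(P_\ell x)^{t'}$, where $t'$ is $t$ rounded down to a multiple of $2^\ell/R_\ell$. In particular, $\hat x_0^t=x^t$.

Since $R_{\ell+1}\le2R_\ell$, the pair $(\hat x_\ell^t,\hat x_{\ell+1}^t)$ takes at most $R_\ell$ values in a level-$\ell$ interval. All of them are known when the interval begins.

**Sampling.** Given admissible rates, let $\mathcal G_k=\{A\in\mathcal F:p_A\le2^{-k}\}$. Let $q^{(k)}$ solve (3) for $\mathcal G_k$, with $q_i^{(k)}=\infty$ for uncovered devices. Set $\pi_{i,H}=1$ and

$$\pi_{i,\ell}=\min\Big\{1,\ \min_{k\ge\ell}3^{\ell-k}q_i^{(k)}\Big\},\qquad \ell<H.\tag{5}$$

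These probabilities are positive, because $\mathcal G_k$ is empty once $2^{-k}<w_{\min}$.

**Tracking terms.** A *refresh* of level $\ell$ draws a cohort $\mathcal S$ containing each device independently with probability $\pi_{i,\ell}$. For all $t$ in the coming interval, it computes

$$y_\ell^t=\sum_{i\in\mathcal S}\frac{w_i}{\pi_{i,\ell}}\Big(\tilde\nabla f_i(\hat x_\ell^t)-\tilde\nabla f_i(\hat x_{\ell+1}^t)\Big),\tag{6}$$

with the second gradient omitted when $\ell=H$. Each distinct pair of forecasts is evaluated once. Each $\tilde\nabla f_i$ averages $\max\{1,\lceil\beta_\ell w_i/\pi_{i,\ell}\rceil\}$ fresh stochastic gradients, where $\beta_\ell=8(\ell+1)^2\sigma^2/\epsilon^2$ and $\sigma^2$ bounds the noise variance.

> **Algorithm 1: LA-GT**
>
> 1. Set $x^0=0$ and $\gamma=1/(61L)$. Refresh level $H$. For $\ell<H$, set $y_\ell^t=0$ on $0\le t<2^\ell$, where both forecasts equal $x^0$.
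> 2. For $t=0,\dots,T-1$:
>    - If $t>0$, refresh every level $\ell$ with $2^\ell\mid t$, in decreasing order of $\ell$.
>    - Set $g^t=\sum_{\ell=0}^Hy_\ell^t$ and $x^{t+1}=x^t-\gamma g^t$.
> 3. Output a uniformly random element of $x^0,\dots,x^{T-1}$.

On a hierarchy, the root runs Algorithm 1 and a shared random seed determines the cohorts. In a refresh, the root sends the cohort the at most four iterates that define the forecasts. The at most $R_\ell\le2\sqrt H$ resulting vectors are summed on the way back.

A link therefore carries two transmissions if its subtree meets the cohort, and none otherwise. Only the root keeps state between refreshes.

### C. Connection with Existing Methods

Replacing $\hat x_\ell^t$ by the frozen point $x^s$ gives a dyadic form of nested variance reduction [8]. On a straight trajectory, every level then contributes about equally to the variance bound, and our argument would lose a factor $\sqrt H$. Linear forecasts are exact on straight trajectories, and Lemma 1 shows that a trajectory cannot bend substantially at all timescales at once.

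SD-GT assigns one tracking term to each physical layer. LA-GT assigns one to each timescale, and (5) decides which links that term visits.

## IV. Analysis and Optimization

We state the assumptions (Sec. IV-A), the main results (Sec. IV-B) and their key lemmas (Sec. IV-C), and then minimize total cost (Sec. IV-D). Full proofs are in the appendices. Throughout, $c$, $C$ and the constants in $O,\Omega,\Theta$ are universal.

### A. Assumptions

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and $\Lambda\ge8$.

**Assumption 2 (Bounded variance).** Given the past, a stochastic gradient is unbiased and has variance at most $\sigma^2$.

No similarity between the local losses is assumed.

A *protocol* has shared randomness and takes at most $Q$ steps. The bound $Q$ is finite and may depend on all problem parameters except $d$. In each step, one of three things happens:

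- a device queries its oracle at any point;
- a node sends an arbitrary message to a neighbor;
- a node outputs $x_{\rm out}$ and the protocol stops.

The *schedule* records the type and participants of each step. Queries, messages and outputs are measurable functions of the acting node's history, the seed, and the schedule so far. The schedule itself may depend measurably on everything, including the losses. This covers local training, gossip, adaptive controllers, and devices that decide for themselves when to participate.

A protocol *succeeds* if $\mathbb E\|\nabla f(x_{\rm out})\|^2\le\epsilon^2$ on every instance satisfying the assumptions, in every dimension. Its *traffic* $X_A$ is the number of transmissions that cross $A$.

### B. Main Results

**Theorem 1 (Achievability).** *For any family $\mathcal F$ of groups and any admissible rates, LA-GT succeeds. The expected number of refreshes whose cohort meets $A$ is $O(1+p_A\Lambda)$ for every $A\in\mathcal F$. Device $i$ computes $O(\Lambda+w_i\Lambda\sigma^2/\epsilon^2)$ stochastic gradients in expectation.*

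With equal weights, the noise term is $L\Delta\sigma^2/(n\epsilon^4)$ per device. This is optimal even when all the losses coincide [21].

**Theorem 2 (Converse).** *Fix any network, a family $\mathcal F$ of groups, and a compact convex set $\mathcal K\subset\mathbb R_+^{\mathcal F}$. Suppose a successful protocol has $(\mathbb EX_A)_{A\in\mathcal F}\in\mathcal K$ on every instance. Then there are $N\in\mathcal K$ and admissible rates $p$ such that*

$$N_A\ge c\,(1+p_A\Lambda)\qquad\text{for all }A\in\mathcal F.$$

*This holds even if the oracles return exact values and gradients.*

The set $\mathcal K$ can express per-link budgets, a total energy budget, or both. A protocol may divide its traffic differently on different instances, yet the theorem produces one fixed vector of rates.

**Corollary 1 (Budget region).** *On a hierarchy, if a successful protocol always satisfies $\mathbb EX_e\le N_e$, then (2) holds with constant $c$. Conversely, if (2) holds with constant $C$, then LA-GT succeeds within these budgets.*

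The next result needs no rate design.

**Theorem 3 (Topology-free sampling).** *A variant of LA-GT with $\pi_{i,\ell}=\min\{1,4^\ell w_i\}$ for $\ell<H$ succeeds using at most four vectors per message. Every group $A$ meets $O(1+\sqrt{w(A)}\,\Lambda)$ cohorts in expectation. The gradient bound of Theorem 1 still holds.*

### C. Proof Sketch and Key Intermediate Results

Achievability rests on the fact that normalized forecast errors are summable over all levels.

**Lemma 1 (Forecast lemma).** *Every sequence $x^0,\dots,x^T$ in $\mathbb R^d$ satisfies*

$$\sum_{\ell\ge0}4^{-\ell}\sum_{t=0}^{T-1}\|x^t-(P_\ell x)^t\|^2\le64\sum_{t=0}^{T-1}\|x^{t+1}-x^t\|^2.$$

**Lemma 2 (Sampling lemma).** *For admissible rates, every $\ell<H$ and every $A\in\mathcal F$,*

$$\sum_iw_i^2\Big(\frac1{\pi_{i,\ell}}-1\Big)\le4^{1-\ell},\qquad\sum_{j<H}2^{-j}\min\Big\{1,\sum_{i\in A}\pi_{i,j}\Big\}\le8p_A.$$

**Lemma 3 (Tracking lemma).** *The iterates of LA-GT satisfy*

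$$\sum_{t=0}^{T-1}\mathbb E\|g^t-\nabla f(x^t)\|^2\le3600L^2\sum_{t=0}^{T-1}\mathbb E\|x^{t+1}-x^t\|^2+\frac{T\epsilon^2}2.$$

The descent inequality absorbs the first term, which gives Theorem 1.

For the converse, we build a chain from the dual of (3). Fix a nonempty $\mathcal G$ and write $\nu=\nu(\mathcal G)$. Program (3) is convex, strictly feasible, and attains its minimum. Its multipliers $\lambda_A\ge0$ satisfy $w_i^2/q_i^2=\sum_{A\ni i}\lambda_A$, and are positive only on tight constraints. Multiplying by $q_i$ and summing gives $\sum_A\lambda_A=\nu^2$.

Hence $\theta_A=\lambda_A/\nu^2$ is a probability vector. With $\theta(i)=\sum_{A\ni i}\theta_A$, we obtain

$$\sum_{i\in A}\frac{w_i}{\sqrt{\theta(i)}}=\nu\qquad\text{whenever }\theta_A>0.\tag{7}$$

Let $B$ be the set of devices with $\theta(i)\le3/4$. Since $\sum_iw_i\theta(i)=\sum_A\theta_Aw(A)\le1/2$, Markov's inequality gives $w(B)\ge1/3$.

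The chain has stages $k=1,\dots,2M$.

- An odd stage has a coordinate $z_{k,A}$ for each $A$ with $\theta_A>0$. Set $\theta_{k,A}=\theta_A$ and $\nu_k=\nu$.
- An even stage has one coordinate $z_{k,B}$. Set $\theta_{k,B}=1$ and $\nu_k=w(B)$.

Let $a_k=(\sqrt{\theta_{k,A}})_A$, a unit vector. Form $b_{k,i}$ by keeping the entries of $a_k$ with $i\in A$, zeroing the others, and normalizing if the result is nonzero. By (7) for odd stages, and directly for even stages,

$$\sum_iw_ib_{k,i}=\nu_ka_k.\tag{8}$$

Fix three smooth nondecreasing functions:

- $\chi=0$ on $(-\infty,\frac14]$ and $\chi=1$ on $[\frac12,\infty)$;
- $\psi=0$ on $(-\infty,\frac78]$ and $\psi=1$ on $[\frac{15}{16},\infty)$;
- $\tau(y)=y$ on $[-3,3]$, with $\tau'\le1$ everywhere and $\tau'=0$ outside $[-4,4]$.

With $G_0\equiv1$, define the gates and local functions

$$G_k(z_k)=\psi\Big(\sum_A\theta_{k,A}\,\chi\big(z_{k,A}/\sqrt{\theta_{k,A}}\big)\Big),$$

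$$h_i(z)=\sum_{k=1}^{2M}G_{k-1}(z_{k-1})\Big(1+\frac{\tau(\langle b_{k,i},z_k\rangle)}{\nu_k}\Big),$$

and let $F(z)=\frac12\|z\|^2-\sum_iw_ih_i(z)$.

A set $K$ of coordinates *unlocks* stage $k$ if $k=1$ or $\sum_{(k-1,A)\in K}\theta_{k-1,A}>7/8$. Let

$$K^{+i}=K\cup\{(k,A):K\text{ unlocks }k,\ i\in A\},\qquad\zeta=\tfrac14\min_{k,A}\sqrt{\theta_{k,A}},$$

and let $\Pi_K$ be the projection onto the coordinates in $K$.

**Lemma 4 (Chain lemma).**

1. *Each $h_i$ has bounded gradient and is $(C/\nu)$-smooth.*
2. *$F(0)-\inf F\le3M$.*
3. *If $\|\nabla F(z)\|\le1/8$, then $z_{2M,B}>1/4$.*
4. *If $|z_{k,A}|<\zeta$ for all $(k,A)\notin K$, then $h_i(z)=h_i(\Pi_{K^{+i}}z)$.*

After a random rotation, a protocol can advance only by repeatedly bringing most coordinates of an odd stage to a device in $B$. To handle adaptive budgets, we run one chain for each subfamily.

For a small universal $c_1>0$, set $M_{\mathcal G}=\lfloor c_1\nu(\mathcal G)\Lambda\rfloor$. When $M_{\mathcal G}\ge1$, define the concave function

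$$\phi_{\mathcal G}(N)=\sum_{A\in\mathcal G}\theta_A^{\mathcal G}\min\{N_A/M_{\mathcal G},1\}.$$

**Lemma 5 (Traffic lemma).** *Fix a successful protocol and a probability vector $\omega$ on the subfamilies of $\mathcal F$ with $M_{\mathcal G}\ge1$. There is a random instance on which $\mathbb E\sum_{\mathcal G}\omega_{\mathcal G}\phi_{\mathcal G}(X)\ge1/12$.*

**Lemma 6 (First-contact lemma).** *For every successful protocol, there is a random instance on which $\mathbb EX_A\ge1/2$ for all groups $A$.*

Theorem 2 follows by applying the minimax theorem to $\omega$ and $N$.

### D. Learning-Efficiency Co-Optimization

Let a transmission on link $e$ cost $c_e>0$. Write OPT for the infimum, over successful protocols, of the worst-case expected total cost.

A *core* of a hierarchy is a subtree $U$ containing the root. Its boundary $\partial U$ is the set of links leaving it. Define

$$\Gamma(\eta)=\min\Big\{\sum_{e\in U}c_e:\ U\text{ is a core},\ \sum_{e\in\partial U}w_e^2\le\eta^2\Big\},$$

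$$\Xi=\sum_ec_e+\Lambda\int_0^1\Gamma(\eta)\,d\eta.$$

**Theorem 4 (Minimum cost).** *Every hierarchy has $\mathrm{OPT}=\Theta(\Xi)$, and LA-GT attains this order.*

In a general network, an *overlay* is a tree on $V$ whose links are priced by shortest-path cost, viewed as a hierarchy.

**Corollary 2 (General networks).** *Let $\Xi^\star$ be the least value of $\Xi$ over overlays. Then*

$$c\,\Xi^\star/\log|V|\ \le\ \mathrm{OPT}\ \le\ C\,\Xi^\star.$$

**Corollary 3 (Closed forms).**

*(a) Consider $S\ge2$ subnets, each a clique of $n/S\ge2$ equally weighted devices with D2D price $\delta$. Every device in subnet $s$ has a DS link of price $E_s$, where $E_1\ge\dots\ge E_S\ge\delta$. Then*

$$\mathrm{OPT}=\Theta\Big(\sum_sE_s+n\delta+\Lambda\Big[\frac1S\sum_{s=1}^S\sqrt s\,E_s+\sqrt n\,\delta\Big]\Big).$$

*(b) Suppose layer $h$ of a hierarchy has $n_h$ links, each of weight $1/n_h$ and price $c_h$. Then $\mathrm{OPT}=\Theta(\sum_hc_h(n_h+\sqrt{n_h}\,\Lambda))$, and the method of Theorem 3 attains this order.*

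## V. Rate Comparisons with Related Works

Table I considers the network of Corollary 3(a) with exact gradients. For hierarchical methods, one device per subnet acts as its aggregator. The PAGE rows route its standard sampling schemes over this tree.

**Table I.** Transmissions per unit of $\Lambda$ under each method's guarantee, omitting constants and initialization.

| Method | DS | D2D |
|---|---|---|
| SD-GT [1] | at least $S$ | at least $n$ |
| Multi-timescale correction [11] | at least $S$ | at least $n$ |
| PAGE [5], sampling whole subnets | $\sqrt S$ | $n/\sqrt S$ |
| PAGE [5], sampling devices | $\min\{S,\sqrt n\}$ | $\sqrt n$ |
| LA-GT (Theorem 3) | $\sqrt S$ | $\sqrt n$ |
| Lower bound (Theorem 2) | $\sqrt S$ | $\sqrt n$ |

With unequal prices, SD-GT's guarantee has DS cost at least of order $\Lambda\sum_sE_s$. The corresponding term in Corollary 3(a) is smaller by a factor between $\sqrt S$ and $S$. The optimal rule contacts the $s$-th most expensive subnet in a fraction of the iterations of order $\sqrt s/S$. It depends on the DS prices only through their order.

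## VI. Conclusion

Condition (2) describes the achievable link budgets of non-convex learning on every hierarchy, and Theorem 4 gives the resulting minimum cost. These are worst-case, dimension-independent statements about communication and expected computation. They do not address latency.

Two gaps remain open. One is the factor $\log|V|$ on general networks. The other is the factor $\sqrt H$ on general hierarchies when each transmitted vector is charged separately.

## Appendix A: Proofs of the Lemmas

### A. Proof of Lemma 1

Extend $x$ constantly outside $[0,T]$ and put $v^t=x^{t+1}-x^t$. Norms of sequences are taken in $\ell^2(\mathbb Z;\mathbb R^d)$. We have $2^{-\ell}(x-P_\ell x)=J_\ell v$ for the bounded linear operator

$$(J_\ell v)^t=2^{-\ell}\sum_{r=s}^{t-1}(v^r-\bar v),$$

where $s=2^\ell\lfloor t/2^\ell\rfloor$ and $\bar v$ is the mean of $v$ on $[s-2^\ell,s)$.

Let $\mathsf E_j$ average over level-$j$ intervals, and put $d_j=\mathsf E_jv-\mathsf E_{j+1}v$. Then $v=\sum_{j\ge0}d_j$ is the orthogonal Haar decomposition. On each level-$(j+1)$ interval, $d_j$ takes opposite constant values on the two halves.

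*Case $j<\ell$.* The mean of $d_j$ on every level-$\ell$ interval is zero. In the sum from $s$ to $t-1$, complete level-$(j+1)$ intervals cancel. The remainder has norm at most $2^j\|d_j^t\|$. Hence $\|J_\ell d_j\|\le2^{j-\ell}\|d_j\|$.

*Case $j\ge\ell$.* Here $(J_\ell d_j)^t=2^{-\ell}(t-s)(d_j^t-d_j^{t-2^\ell})$. This vanishes except on the first $2^\ell$ positions of each level-$j$ interval. There its norm is at most $\|d_j^t-d_j^{t-2^j}\|$, which is constant on that interval. Hence $\|J_\ell d_j\|\le2\cdot2^{(\ell-j)/2}\|d_j\|$.

Young's convolution inequality now gives

$$\Big(\sum_\ell\|J_\ell v\|^2\Big)^{1/2}\le\Big(1+\frac2{1-2^{-1/2}}\Big)\Big(\sum_j\|d_j\|^2\Big)^{1/2}\le8\|v\|.\qquad\square$$

### B. Proof of Lemma 2

Admissibility gives $\nu(\mathcal G_k)\le2^{-k}$. By (5),

$$\sum_iw_i^2\Big(\frac1{\pi_{i,\ell}}-1\Big)\le\sum_{k\ge\ell}3^{k-\ell}\sum_i\frac{w_i^2}{q_i^{(k)}}\le\sum_{k\ge\ell}3^{k-\ell}4^{-k}=4^{1-\ell}.$$

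The second claim is immediate if $p_A>1$. Otherwise, choose $k\ge0$ with $2^{-k-1}<p_A\le2^{-k}$. Then $A\in\mathcal G_k$, so $\sum_{i\in A}\pi_{i,j}\le3^{j-k}$ whenever $j\le k$ and $j<H$. The sum in question is at most

$$\sum_{j\le k}2^{-j}3^{j-k}+\sum_{j>k}2^{-j}\le4\cdot2^{-k}\le8p_A.\qquad\square$$

### C. Proof of Lemma 3

Fix $t$ and condition on everything preceding the refresh that produces $y_\ell^t$. Both forecasts in (6) are then determined, as are all $y_j^t$ with $j>\ell$. The conditional mean of $y_\ell^t$ is $\nabla f(\hat x_\ell^t)-\nabla f(\hat x_{\ell+1}^t)$, without the second term if $\ell=H$. Terms initialized to zero are exact.

These means telescope to $\nabla f(x^t)$. The errors are martingale differences in decreasing order of $\ell$, so their variances add.

By Lemma 2, cohort sampling at level $\ell<H$ contributes at most $4^{1-\ell}L^2\|\hat x_\ell^t-\hat x_{\ell+1}^t\|^2$. At level $H$ it contributes nothing. By the choice of batch sizes, oracle noise at level $\ell$ contributes at most $\epsilon^2/(4(\ell+1)^2)$. Therefore

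$$\mathbb E\|g^t-\nabla f(x^t)\|^2\le4L^2\sum_{\ell<H}4^{-\ell}\,\mathbb E\|\hat x_\ell^t-\hat x_{\ell+1}^t\|^2+\frac{\epsilon^2}2.\tag{9}$$

Now take sequence norms over $0\le t<T$, with $v$ as in Lemma 1. Rounding moves a level-$\ell$ forecast by at most $\|x^s-x^{s-2^\ell}\|/R_\ell$, and does not move it when $\ell=0$. By Cauchy–Schwarz,

$$\sum_{\ell=0}^H4^{-\ell}\|\hat x_\ell-P_\ell x\|^2\le\|v\|^2\sum_{\ell=1}^HR_\ell^{-2}\le2\|v\|^2.$$

Put $r_\ell=2^{-\ell}\|\hat x_\ell-x\|$. With Lemma 1, we get $(\sum_\ell r_\ell^2)^{1/2}\le(8+\sqrt2)\|v\|\le10\|v\|$.

Since $2^{-\ell}\|\hat x_\ell-\hat x_{\ell+1}\|\le r_\ell+2r_{\ell+1}$, it follows that

$$\sum_{\ell<H}4^{-\ell}\|\hat x_\ell-\hat x_{\ell+1}\|^2\le900\|v\|^2$$

on every sample path. Summing (9) over $t$ completes the proof. $\square$

### D. Proof of Lemma 4

*Part 1.* The argument of $\psi$ in $G_k$ has gradient entries $\sqrt{\theta_{k,A}}\,\chi'$ and a diagonal Hessian with entries $\chi''$. Thus $G_k$ and its first two derivatives have universally bounded norms.

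Since $|\tau|\le4$, $\|b_{k,i}\|\le1$ and $\nu_k\ge\nu/3$, each summand of $h_i$ has gradient and Hessian of norm $O(1/\nu)$. Summands whose indices have the same parity involve disjoint variables. So $\|\nabla^2h_i\|=O(1/\nu)$.

*Part 2.* Write $\sum_iw_ih_i=\sum_kG_{k-1}D_k$, where

$$D_k(z_k)=1+\nu_k^{-1}\sum_iw_i\tau(\langle b_{k,i},z_k\rangle).$$

By (8), $0\le\nabla D_k\le a_k$ coordinatewise, and $\nabla D_k=a_k$ when $\|z_k\|\le3$. In particular, $D_k$ is coordinatewise nondecreasing and $|D_k(z_k)-1|\le\|z_k\|$. Hence

$$F(z)\ge\sum_k\big(\tfrac12\|z_k\|^2-\|z_k\|-1\big)\ge-3M,$$

while $F(0)=-1$.

*Part 3.* Let $\xi=\nabla F(z)$ have norm at most $1/8$, and set $D_{2M+1}=0$. Then

$$z_k=\xi_k+G_{k-1}\nabla D_k(z_k)+D_{k+1}\nabla G_k(z_k).\tag{10}$$

If $D_{k+1}\ge0$, then $z_k\ge\xi_k$ coordinatewise, so $D_k(z_k)\ge D_k(\xi_k)\ge7/8$. By backward induction, every $D_k$ is nonnegative at $z$.

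Suppose some gate is below one. Let $k$ be the first such stage, so that $G_{k-1}=1$, and put $y=z_k-a_k$. The coordinates with $z_{k,A}<\frac12\sqrt{\theta_{k,A}}$ have total weight greater than $1/16$. Hence $\|y\|>1/8$.

The vector $\nabla G_k$ is nonnegative and supported on those coordinates, so $\langle\nabla G_k,y\rangle\le0$. Equation (10) gives

$$\langle\xi_k,y\rangle\ge\|y\|^2+\langle a_k-\nabla D_k(z_k),y\rangle.$$

If $\|z_k\|\le3$, the last term vanishes and $\|\xi_k\|>1/8$. Otherwise $\|y\|>2$ and $\|a_k-\nabla D_k\|\le1$, so $\|\xi_k\|>1$. Both cases are contradictions. Thus $G_{2M}=1$, which forces $z_{2M,B}>1/4$.

*Part 4.* At both $z$ and $\Pi_{K^{+i}}z$, the function $\chi$ vanishes on all coordinates outside $K$. So the gates agree at the two points. If $K$ does not unlock $k$, then $G_{k-1}=0$. If it does, then $b_{k,i}$ is supported in $K^{+i}$. Every summand therefore agrees. $\square$

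### E. Proof of Lemma 5

**Step 1: Rotating one chain.** Fix $\mathcal G$ and take its chain with $M=M_{\mathcal G}$. Let $m$ be its number of coordinates. Let $U\in\mathbb R^{d'\times m}$ be uniformly distributed with orthonormal columns.

Choose a smooth $\varphi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[4,\infty)$. Put $\rho(x)=\varphi(\|x\|^2/r^2)x$. In every dimension,

$$\|\rho(x)\|\le\min\{\|x\|,2r\},\qquad\|D\rho\|\le C,\qquad\|D^2\rho\|\le C/r.$$

Define

$$F_i^{\mathcal G}(x)=\tfrac12\|x\|^2-h_i(U^\top\rho(x)),\qquad F^{\mathcal G}=\sum_iw_iF_i^{\mathcal G}.$$

The gradients of the $h_i$ are bounded, so we can fix a large $r$, independent of $d'$, with two properties. Each $F_i^{\mathcal G}$ is $(C_2/\nu)$-smooth for a universal $C_2$. Also, $\|\nabla F^{\mathcal G}(x)\|>1/8$ whenever $\|x\|\ge r$.

Since $F^{\mathcal G}(x)\ge F(U^\top\rho(x))$, with equality at zero, its initial gap is at most $3M$. For $\|x\|<r$, we have $U^\top\nabla F^{\mathcal G}(x)=\nabla F(U^\top x)$. Lemma 4 therefore gives

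$$\|\nabla F^{\mathcal G}(x)\|\le1/8\quad\Longrightarrow\quad(U^\top\rho(x))_{2M,B}>1/4.\tag{11}$$

**Step 2: Combining chains.** Give each $\mathcal G$ with $\omega_{\mathcal G}>0$ its own variable $x_{\mathcal G}\in\mathbb R^{d'}$ and an independent rotation. Set

$$\mu_{\mathcal G}=\frac{L\nu(\mathcal G)}{C_2},\qquad s_{\mathcal G}=\frac{16\epsilon\sqrt{\omega_{\mathcal G}}}{\mu_{\mathcal G}},\qquad f_i(x)=\sum_{\mathcal G}\mu_{\mathcal G}s_{\mathcal G}^2F_i^{\mathcal G}(x_{\mathcal G}/s_{\mathcal G}).$$

Each $f_i$ is $L$-smooth. With $c_1=1/(768C_2)$, the initial gap is at most $\sum_{\mathcal G}3M_{\mathcal G}\mu_{\mathcal G}s_{\mathcal G}^2\le\Delta$.

Call a chain *solved* if the premise of (11) holds at its rescaled part of the output. Then

$$\|\nabla f(x_{\rm out})\|^2\ge4\epsilon^2\sum_{\mathcal G\text{ unsolved}}\omega_{\mathcal G}.$$

So the expected $\omega$-weight of solved chains is at least $3/4$.

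**Step 3: Hidden coordinates stay small.** For a fixed schedule, associate with each node $v$ a set $K_v$ of coordinates, initially empty. A query by device $i$ replaces $K_i$ by $K_i^{+i}$ in every chain. A transmission from $u$ to $v$ replaces $K_v$ by $K_v\cup K_u$. These sets depend only on the schedule.

Fix the seed as well, and define an *ideal execution* that follows this schedule. In it, a query by device $i$ is answered with $h_i$ replaced by $h_i\circ\Pi_{K_i^{+i}}$ in each chain. By induction, node $v$'s history is a function of the columns indexed by $K_v$.

Consider a query or output $x$ of node $v$, and a column $u$ of chain $\mathcal G$ not indexed by $K_v$. Given the columns indexed by $K_v$, the point $x$ is fixed, and $u$ is uniform on the unit sphere of a subspace of dimension at least $d'-m$. Chebyshev's inequality gives

$$\Pr\big(|\langle u,\rho(x_{\mathcal G}/s_{\mathcal G})\rangle|\ge\zeta\big)\le\frac{4r^2}{\zeta^2(d'-m)}.$$

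The numbers of schedules, steps and columns are finite and independent of $d'$. For large $d'$, with probability at least $11/12$, none of these events occurs for any schedule. This bound is uniform in the seed.

On that event, part 4 of Lemma 4 shows that the real and ideal losses agree in a neighborhood of every ideal query. By induction, the real execution coincides with the ideal execution of whichever schedule it follows.

By (11) and $\zeta\le1/4$, the last coordinate of every solved chain then belongs to the output node's set. Call a chain *completed* if its last coordinate belongs to some node's set. The expected weight of completed chains is at least $3/4-1/12=2/3$.

**Step 4: Counting crossings.** Consider a completed chain. Let $t_j$ be the first step at which some node's set contains $(2j,B)$, and put $t_0=0$.

At step $t_j$, a device $i\in B$ makes a query while holding stage-$(2j-1)$ coordinates of total weight greater than $7/8$. Since $\theta(i)\le3/4$, those with $i\notin A$ have total weight greater than $1/8$.

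Each such coordinate originated at a query by a device in $A$. That query required stage $2j-1$ to be unlocked, so it occurred after $t_{j-1}$. To reach $i$, the coordinate must have crossed $A$ strictly between $t_{j-1}$ and $t_j$.

These $M$ time windows are disjoint. Hence $\sum_A\theta_A\min\{X_A,M\}\ge M/8$, that is, $\phi_{\mathcal G}(X)\ge1/8$. Multiplying by $2/3$ proves the lemma. $\square$

### F. Proof of Lemma 6

Let $u_0,\dots,u_n$ be uniformly random orthonormal vectors in $\mathbb R^d$. Define

$$m_i=u_0+\frac{u_i}{w_i}-\sum_{j=1}^nu_j,\qquad f_i(x)=\frac L2\|x\|^2-4\epsilon\langle m_i,x\rangle.$$

Then $\nabla f(x)=Lx-4\epsilon u_0$, and the initial gap is $8\epsilon^2/L\le\Delta$.

Put $y=Lx_{\rm out}/(4\epsilon)$. By Markov's inequality, $\|y-u_0\|\le1/2$ with probability at least $3/4$. In that case, for every device $k$,

$$\langle y,u_0+u_k\rangle\ge1-1/\sqrt2>\|y\|/10.\tag{12}$$

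Fix a seed and a schedule in which no time-ordered path of transmissions leads from $k$ to the output node. Then $y$ is a function of $(m_i)_{i\ne k}$. The vector $u_0+u_k$ is orthogonal to all these vectors. Conditionally on them, it is uniform on a sphere of radius $\sqrt2$ in their orthogonal complement. So the probability of (12) is $O(1/(d-n))$.

Take a union bound over devices and schedules, and let $d$ be large. With probability at least $1/2$, every device then has a path of transmissions to the output node. Each group has a device on both sides, so every group is crossed. $\square$

## Appendix B: Proofs of Theorems and Corollaries

### A. Proof of Theorem 1

Smoothness and the update rule give

$$f(x^{t+1})\le f(x^t)-\frac\gamma2\|\nabla f(x^t)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|x^{t+1}-x^t\|^2+\frac\gamma2\|g^t-\nabla f(x^t)\|^2.$$

Here $\frac1{2\gamma}-\frac L2=30L\ge1800\gamma L^2$. Summing and applying Lemma 3 yields

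$$\mathbb E\|\nabla f(x_{\rm out})\|^2\le\frac{122L\Delta}T+\frac{\epsilon^2}2\le\epsilon^2.$$

Level $\ell<H$ is refreshed at most $T/2^\ell$ times. By Lemma 2, these refreshes meet $A$ at most $8p_AT$ times in expectation.

If $H=\lceil\log_2T\rceil$, level $H$ is refreshed once. Otherwise $2^{-H}<w_{\min}\le p_A$, and it is refreshed at most $1+p_AT$ times. The total is at most $1+9p_AT$.

Finally, $2^H\le2T$, so every level $\ell$ has at most $3T/2^\ell$ refreshes. Each costs device $i$ at most $2R_\ell(1+\beta_\ell w_i)$ gradients in expectation. The series $\sum_\ell2^{\lceil\ell/2\rceil-\ell}(\ell+1)^2$ converges, which gives the gradient bound. $\square$

### B. Proof of Theorem 2

Since $\mathcal K$ is compact and convex, the expected traffic on a random instance also lies in $\mathcal K$. Lemma 5 and Jensen's inequality give

$$\min_\omega\max_{N\in\mathcal K}\sum_{\mathcal G}\omega_{\mathcal G}\phi_{\mathcal G}(N)\ge\frac1{12}.$$

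The objective is continuous, linear in $\omega$ and concave in $N$, and both sets are compact and convex. By the minimax theorem, some $N'\in\mathcal K$ has $\phi_{\mathcal G}(N')\ge1/12$ whenever $M_{\mathcal G}\ge1$. If there is no such subfamily, take any $N'\in\mathcal K$.

In either case, $\max_{A\in\mathcal G}N'_A\ge M_{\mathcal G}/12$ for every nonempty $\mathcal G\subseteq\mathcal F$.

Lemma 6 gives $N''\in\mathcal K$ with all entries at least $1/2$. Put $N=(N'+N'')/2\in\mathcal K$. Then $N_A\ge1/4$ for all $A$, and

$$\max_{A\in\mathcal G}N_A\ge\frac{c_1\nu(\mathcal G)\Lambda-1}{24}+\frac14\ge\frac{c_1\nu(\mathcal G)\Lambda}{24}.$$

Thus $p_A=24N_A/(c_1\Lambda)$ is admissible, and $N_A\ge c(1+p_A\Lambda)$. $\square$

### C. Proof of Theorem 3

In (6), replace the gradient at each forecast by a forecast of the gradient. That is, use $(P_\ell\mathbf g_i)^t$ in place of $\nabla f_i(\hat x_\ell^t)$, where $\mathbf g_i^t=\nabla f_i(x^t)$.

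A sampled device needs at most four past iterates. The resulting term is affine in $t$ on its interval, so two vectors describe it. The conditional means still telescope to $\nabla f(x^t)$.

We have $w_i^2(1/\pi_{i,\ell}-1)\le4^{-\ell}w_i$. Apply Lemma 1 to each sequence $\mathbf g_i$, and use the triangle inequality as in Lemma 3. The total sampling variance is at most

$$\sum_iw_i\sum_{\ell<H}4^{-\ell}\,\mathbb E\|(P_\ell-P_{\ell+1})\mathbf g_i\|^2\le576L^2\sum_{t=0}^{T-1}\mathbb E\|x^{t+1}-x^t\|^2.$$

Each forecast combines two gradients whose squared coefficients sum to at most five. Using independent batches and multiplying $\beta_\ell$ by five preserves the noise bound. So Lemma 3 holds, and success and the gradient count follow as in Theorem 1.

For the number of contacts, split the following geometric sum at $2^\ell=w(A)^{-1/2}$:

$$\sum_{\ell\ge0}2^{-\ell}\min\{1,4^\ell w(A)\}\le4\sqrt{w(A)}.$$

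Level $H$ adds at most $1+w_{\min}T$ contacts. $\square$

### D. Proof of Theorem 4

Let $\Psi$ be the minimum of $\sum_ec_ep_e$ over admissible rates. Theorem 1 gives $\mathrm{OPT}=O(\sum_ec_e+\Lambda\Psi)$. For a protocol of cost $Z$, apply Theorem 2 with $\mathcal K=\{N\ge0:\sum_ec_eN_e\le Z\}$. This gives the matching lower bound. It remains to show that

$$\int_0^1\Gamma(\eta)\,d\eta\le\Psi\le4\int_0^1\Gamma(\eta)\,d\eta.\tag{13}$$

For the first inequality, take admissible $p$. Let $U_\eta$ be the root's component among links with $p_e>\eta$. Its boundary is an antichain with rates at most $\eta$, so $U_\eta$ is feasible for $\Gamma(\eta)$. Thus $\Gamma(\eta)\le\sum_{e:p_e>\eta}c_e$, and integration gives the claim.

For the second, let $U_k$ attain $\Gamma(2^{-k})$ for $k\ge1$. Every link lies in $U_k$ for large $k$. Set $p_e=\max\{2^{1-k}:e\in U_k\}$.

Consider an antichain with $2^{-k}<(\sum_ew_e^2)^{1/2}\le2^{1-k}$. If it avoided $U_k$, each of its subtrees would lie inside a boundary subtree of $U_k$. Its squared weights would then sum to at most $4^{-k}$, a contradiction. Hence one of its links has $p_e\ge2^{1-k}$, and $p$ is admissible.

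Since $\Gamma$ is nonincreasing,

$$\sum_ec_ep_e\le\sum_{k\ge1}2^{1-k}\Gamma(2^{-k})\le4\int_0^1\Gamma(\eta)\,d\eta.\qquad\square$$

### E. Proof of Corollary 1

For necessity, apply Theorem 2 to the box $\mathcal K=\prod_e[0,N_e]$.

For sufficiency, (2) with constant $C$ makes $p_e=N_e/(C\Lambda)$ admissible and gives $N_e\ge C$. By Theorem 1, LA-GT uses link $e$ only $O(N_e/C)$ times in expectation. This is at most $N_e$ for large $C$. $\square$

### F. Proof of Corollary 2

For the upper bound, run LA-GT on the best overlay and route its messages along shortest paths.

For the lower bound, consider a successful protocol of cost $Z$. For a vector $r\ge0$ of link usages, let $r[A]$ be its sum over the links crossing $A$. Apply Theorem 2 to the family of all groups, with

$$\mathcal K=\Big\{(r[A])_A:r\ge0,\ \sum_ec_er_e\le Z\Big\}.$$

We obtain $r$ of cost at most $Z$ and admissible $p$ with $r[A]\ge c(1+p_A\Lambda)$ for all groups.

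We use the following embedding theorem [22], [23]. For every finite metric on $V$, there is a random weighted tree on $V$ whose distances dominate the metric and exceed it by a factor $O(\log|V|)$ in expectation for every pair.

Applied to shortest-path costs, it gives a tree $\mathcal T$ with

$$\sum_{uv}r_{uv}\,d_{\mathcal T}(u,v)\le CZ\log|V|.$$

Root $\mathcal T$ at a weighted centroid. Let $l_e$ be the length of its link $e$, and $A_e$ the node set below $e$. The left side equals $\sum_el_er[A_e]$, which is at least $c\sum_el_e(1+p_{A_e}\Lambda)$, summed over links with $w(A_e)>0$.

Each $l_e$ is at least the overlay price of $e$, and the rates $p_{A_e}$ are admissible for this hierarchy. By (13), $\Xi^\star=O(Z\log|V|)$. $\square$

### G. Proof of Corollary 3

Among disjoint groups of equal weight $w$, admissibility forces the $j$-th smallest rate to be at least $\sqrt j\,w$.

*Part (a).* Let $\mathcal C_s$ be subnet $s$. The cost of any execution is at least $\sum_sE_sX_{\mathcal C_s}$, and also at least $\frac\delta2\sum_iX_{\{i\}}$. For a protocol of cost $Z$, apply Theorem 2 to the subnets and singletons, with $\mathcal K$ defined by bounding both sums by $Z$.

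The observation above and the rearrangement inequality give

$$\sum_sE_sp_{\mathcal C_s}\ge\frac1S\sum_s\sqrt s\,E_s,\qquad\sum_ip_{\{i\}}\ge\frac23\sqrt n.$$

This proves the lower bound.

For the upper bound, connect one device in each subnet to the server and to the other devices of that subnet. Assign rate $\sqrt{2s}/S$ to the DS link of subnet $s$, and $\sqrt{2/n}$ to each D2D link.

In an antichain, the DS links contribute at most $s/S^2$ to the sum of squared weights, where $s$ is their largest index. The D2D links contribute at most $1/n$. The sum is at most twice the larger contribution, so the rates are admissible and Theorem 1 applies.

*Part (b).* The admissible rates in layer $h$ sum to at least $\frac23\sqrt{n_h}$, so Theorem 2 gives the lower bound. Theorem 3 uses each link of that layer $O(1+\Lambda/\sqrt{n_h})$ times, which matches it. $\square$
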